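# THE LIPSCHITZ CONSTANT OF THE SELECTIVE SCAN: A SHORT PROOF FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective state-space models (SSMs) such as Mamba compute their transition, write and readout from the input, so a perturbation reaches the output along several coupled paths. The main theorem of LipMamba (Anonymous, 2026) bounds their combined effect by an explicit Lipschitz constant, independent of length and width. Its proof first bounds the state and then unrolls a five-term error recursion. We obtain the same constant, under the same hypotheses, by applying the triangle inequality to the recurrence itself. We show that (i) the amplitude and sensitivity of a whole trajectory form one submultiplicative quantity with values in the dual numbers; (ii) the state bound and the Lipschitz bound are the two coefficients of one linear inequality for that quantity; and (iii) applied channel by channel, this inequality gives a width-dependent constant that needs no lower clamp on the step. The proof of the main theorem uses (i) and (ii) only.

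## 1 INTRODUCTION

Mamba (Gu & Dao, 2024) updates its state by a linear recurrence whose coefficients depend on the current token. LipMamba (Anonymous, 2026) constrains these coefficients and proves, as its Theorem 3, a closed-form Lipschitz constant for the resulting block. Its proof assembles that constant term by term.

The constant has a simpler origin. In the notation of Section 3, the obvious bound on the *amplitude* of the scan output is $s_Bs_C\Delta_{\max}X^3/(1-\rho)$. Increase each ingredient by $\varepsilon$ times its own Lipschitz constant:

$$\Phi(\varepsilon)=\frac{s_Bs_C\,(\Delta_{\max}+s_\Delta\varepsilon)\,(X+\varepsilon)^3}{1-\rho-\lambda_{\max}s_\Delta\varepsilon}.$$

The LipMamba constant is exactly $s_{\rm out}L_{\rm SiLU}\Phi'(0)$. We turn this identity into a proof by carrying out the amplitude estimate in an arithmetic where $\varepsilon^2=0$.

**Contributions and their limits.**

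- **A short proof of the full theorem** (Theorem 3), including the state bound and the bound for a cascade. It uses no lemma of the LipMamba paper, no unrolling and no convolution inequality. Section A contains the whole argument.
- **A by-product** (Proposition 4) that lowers the per-block constant of LipMamba-130M from $1.1\times10^8$ to $4.2\times10^3$. The resulting network certificate is still vacuous.

## 2 RELATED WORK

**Selective SSMs.** The closest result to the LipMamba theorem is Theorem B.10 of Pethick (2026). It treats gated SSMs through a state bound and the per-step gap between two runs, with a remark that the argument extends to input-dependent writes and readouts. Cevaal et al. (2026) outline local Lipschitz continuity of Mamba using the product rule for bounded Lipschitz functions. Horbatko (2026, Lemma 4.4) bounds the state of a channel without a floor on the step. Humphries & Midgley (2026) bound the perturbation of a scalar cell without a floor, in the supremum norm over time, by measuring the step on a logarithmic scale. Proposition 4 uses the same logarithmic scale.

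**Contraction on sequence spaces.** Bounding a whole trajectory in terms of itself and absorbing the feedback term is the small-gain argument (Zames, 1966). Grigoryeva & Ortega (2018; 2019) treat contracting recurrent systems as fixed-point equations on sequence spaces.

**Lipschitz algebras and dual numbers.** The product rule used below underlies the algebras of bounded Lipschitz functions (Sherbert, 1963). LipMamba also applies it, in its Section G, to the gate outside the scan. Propagating a value together with a derivative or a slope is the principle of automatic differentiation (Rall, 1986) and slope arithmetic (Krawczyk & Neumaier, 1985). All of these tools are classical. Our contribution is to combine them so that the amplitude estimate for the scan already contains the LipMamba theorem.

## 3 PRELIMINARIES

For inputs $x_1,\dots,x_T\in\mathbb R^D$, the LipMamba scan has states $h_t\in\mathbb R^{D\times N}$, with $h_0=0$ and

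$$h_t=\bar A_t\odot h_{t-1}+(\Delta_t\odot x_t)B_t^\top,\qquad y_t=h_tC_t. \tag{1}$$

Here $\odot$ is the entrywise product, and

$$B_t=W_Bx_t,\qquad C_t=W_Cx_t,\qquad \Delta_t=\phi(W_\Delta x_t+b_\Delta),\qquad \bar A_t^{(d,i)}=e^{-\lambda_{d,i}\Delta_t^{(d)}}.$$

The numbers $-\lambda_{d,i}$ are the eigenvalues of the diagonal state matrix. The clamp $\phi$ acts on each coordinate by

$$\phi(z)=\Delta_{\min}+g\tanh\big(\mathrm{softplus}(z)/g\big),\qquad g=\Delta_{\max}-\Delta_{\min}>0. \tag{2}$$

It takes values in $[\Delta_{\min},\Delta_{\max}]$, and it is 1-Lipschitz because tanh and softplus are. The block output is $f_{\rm block}(x)_t=W_{\rm out}\,\mathrm{SiLU}(y_t)$. We write $L_{\rm SiLU}\approx1.0998$ for the Lipschitz constant of SiLU.

**Norms.** For the two entrywise multipliers $\Delta_t$ and $\bar A_t$, the norm $|\cdot|$ is the largest absolute entry. For all other vectors and for states, it is the Euclidean or Frobenius norm. With this choice, each of the four products in (1) is bilinear and satisfies

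$$|uv|\le|u|\,|v|. \tag{3}$$

For a sequence, $\|u\|=(\sum_t|u_t|^2)^{1/2}$.

## 4 THE DUAL-VALUED SIZE

**Dual numbers.** These are expressions $\alpha+\beta\varepsilon$ with real coefficients and $\varepsilon^2=0$. We compare them coefficient by coefficient. Inequalities are preserved by addition, and by multiplication by a dual number with nonnegative coefficients. For $r<1$ and $k\ge0$, one such number is

$$\frac1{1-r-k\varepsilon}=\frac1{1-r}+\frac{k}{(1-r)^2}\,\varepsilon. \tag{4}$$

**Definition 1 (Size).** Fix two input sequences $x\ne x'$. If the sequence $u$ is computed from $x$, let $u'$ be its counterpart computed from $x'$. The *size* of $u$ is

$$[u]=\max_t\max\{|u_t|,|u'_t|\}+\frac{\|u-u'\|}{\|x-x'\|}\,\varepsilon .$$

Both coefficients are finite because $T$ is finite. A bound on the $\varepsilon$-coefficient that holds for every pair $x\neq x'$ is a Lipschitz constant.

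## 5 THEORETICAL PROPERTIES

**Assumption 1 (The LipMamba constraints).** *All inputs satisfy $|x_t|\le X$. The matrices $W_B,W_C,W_\Delta,W_{\rm out}$ have spectral norms at most $s_B,s_C,s_\Delta,s_{\rm out}$. Moreover $0<\lambda_{\min}\le\lambda_{d,i}\le\lambda_{\max}$ and $\Delta_{\min}>0$. Put*

$$\rho=e^{-\Delta_{\min}\lambda_{\min}},\qquad H=\frac{s_B\Delta_{\max}X^2}{1-\rho},\qquad \gamma=2s_B\Delta_{\max}X+s_\Delta(\lambda_{\max}H+s_BX^2).$$

The LipMamba paper writes $X_{\max}$ and $\rho_{\max}$ for $X$ and $\rho$.

**Lemma 2 (Products and recurrences).**

*(a) A bilinear product that satisfies (3), applied at each time, obeys $[uv]\le[u][v]$.*

*(b) Suppose that in both runs $h_0=0$ and $h_t=a_th_{t-1}+b_t$, with such a product. If $[a]\le r+k\varepsilon$ and $r<1$, then $[h]\le[b]/(1-r-k\varepsilon)$.*

**Theorem 3 (Anonymous, 2026, Lemma 2 and Theorem 3).** *Under Assumption 1, $|h_t|\le H$ for every $t$, and all admissible $x,x'$ satisfy*

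$$\|f_{\rm block}(x)-f_{\rm block}(x')\|\le L_{\rm block}\|x-x'\|,\qquad L_{\rm block}=s_{\rm out}L_{\rm SiLU}\,s_C\Big(\frac{X\gamma}{1-\rho}+H\Big).$$

*A cascade of blocks, each preceded as in LipMamba by the Euclidean projection of every token onto the ball of radius $X$, has Lipschitz constant at most $\prod_iL^{(i)}_{\rm block}$.*

The proof (Section A) applies Lemma 2 to (1), which gives $[y]\le\Phi(\varepsilon)$, and reads off the coefficient of $\varepsilon$.

*Remark 1 (Scope).* The proof is unchanged if $\|\cdot\|$ is the $\ell_p$ norm in time, for any $1\le p\le\infty$. It is also unchanged if $\phi$ is any 1-Lipschitz map into $[\Delta_{\min},\Delta_{\max}]$. Since the scan is causal and the constant does not involve $T$, the result passes to infinite sequences through their prefixes.

For the $\ell_2$ norm and the particular clamp (2), the same lemma gives a second constant.

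**Proposition 4 (No lower clamp).** *Keep Assumption 1 but allow $\Delta_{\min}=0$, and put $q=\Delta_{\max}+e^{2s_\Delta X}/\lambda_{\min}$. Then $|h_t|\le\sqrt D\,q\,s_BX^2$, and $f_{\rm block}$ has Lipschitz constant at most*

$$s_{\rm out}L_{\rm SiLU}\,s_Bs_C\,qX^2\big(\sqrt D+2+s_\Delta X(1+\lambda_{\max}q)\big).$$

The proof (Section B) applies Lemma 2 to each channel with that channel's own range of steps.

*Remark 2 (What the lower clamp does).* The LipMamba paper presents $\Delta_{\min}>0$ as necessary for a bounded state. At fixed width it is not, in agreement with Horbatko (2026) and Humphries & Midgley (2026). Theorem 3 uses the floor to obtain a constant free of $D$.

LipMamba's experiments take $s_B=s_C=s_{\rm out}=X=\lambda_{\max}=1$, $s_\Delta=\Delta_{\max}=0.5$, $\lambda_{\min}=0.05$ and $\Delta_{\min}=10^{-3}$. These values give $L_{\rm block}\approx1.1\times10^8$ and $q\approx54.9$. At $D=1536$, the scan width of Mamba-130M, Proposition 4 gives about $4.2\times10^3$.

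## 6 COMPARISON WITH EXISTING PROOFS

| Step | LipMamba, Section B | This paper, Section A |
|---|---|---|
| State bound | Unroll each channel, apply weighted Cauchy–Schwarz in time, sum over channels | Constant coefficient of (5) |
| One-step difference | Split into five terms and bound each across channels | Product rule |
| Accumulation in time | Unroll again and apply Young's convolution inequality | $\varepsilon$-coefficient of (5) |
| Readout | A further splitting and estimate | Product rule |

Three choices account for the saving. Measuring the multipliers by their largest entry removes the sums over channels. Taking the norm of the whole trajectory at the outset removes both unrollings. Dual multiplication generates every cross term, including the one that needs the state bound, so no separate state lemma is required.

The arguments of Pethick (2026) and Humphries & Midgley (2026) also have two stages, a state bound followed by an estimate of the per-step gap. To yield Theorem 3, the former would still need the estimates for LipMamba's write and readout. The latter controls the supremum norm, which does not by itself give a length-independent $\ell_2$ bound.

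## 7 DISCUSSION AND LIMITATIONS

**Mechanism.** As in the original proof, stability comes from the contraction $\rho<1$. The simplification lies in how the constant is derived from it.

**Coverage.** Like the original theorem, our statements concern the scan, SiLU and the output projection. We do not revisit LipMamba's retention and PAC-Bayes theorems. We do not claim that either constant is tight, and at the values of Remark 2 both grow geometrically with depth.

## 8 CONCLUSION

The LipMamba constant is the first-order term of the amplitude bound for the scan. Proving that bound over the dual numbers establishes the state bound and the Lipschitz theorem together.

## A PROOFS OF LEMMA 2 AND THEOREM 3

*Proof of Lemma 2.* (a) The inequality between the constant coefficients follows from (3). For the $\varepsilon$-coefficients, the identity $uv-u'v'=u(v-v')+(u-u')v'$ gives

$$\|uv-u'v'\|\le\max_t|u_t|\;\|v-v'\|+\|u-u'\|\,\max_t|v'_t|.$$

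(b) Size obeys the triangle inequality, since each coefficient does. The delayed sequence $(0,h_1,\dots,h_{T-1})$ has size at most $[h]$. Hence, by (a),

$$[h]\le(r+k\varepsilon)[h]+[b]. \tag{5}$$

Move the first term on the right to the left and multiply by (4). $\square$

*Proof of Theorem 3.* Fix admissible $x\ne x'$. The clamp is 1-Lipschitz. On its range, each map $s\mapsto e^{-\lambda_{d,i}s}$ is $\lambda_{\max}$-Lipschitz and bounded by $\rho<1$. Assumption 1 therefore gives

$$[x]\le X+\varepsilon,\quad [B]\le s_B[x],\quad [C]\le s_C[x],\quad [\Delta]\le\Delta_{\max}+s_\Delta\varepsilon,\quad [\bar A]\le\rho+\lambda_{\max}s_\Delta\varepsilon.$$

Apply Lemma 2 to (1) and expand using (4):

$$[h]\le\frac{s_B(\Delta_{\max}+s_\Delta\varepsilon)(X+\varepsilon)^2}{1-\rho-\lambda_{\max}s_\Delta\varepsilon}=H+\frac{\gamma}{1-\rho}\,\varepsilon,$$

$$[y]\le[h][C]\le s_CXH+s_C\Big(\frac{X\gamma}{1-\rho}+H\Big)\varepsilon.$$

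The constant coefficient in the first line is the state bound. The $\varepsilon$-coefficient in the second is a Lipschitz constant of $x\mapsto y$, and composing with SiLU and $W_{\rm out}$ multiplies it by $s_{\rm out}L_{\rm SiLU}$. The cascade bound follows because projection onto a ball is 1-Lipschitz and Lipschitz bounds multiply under composition. $\square$

## B PROOF OF PROPOSITION 4

**The range of steps in one channel.** Put $v=\mathrm{softplus}(z)/g$. Since $\mathrm{softplus}'(z)=1-e^{-gv}\le gv$ and $v\le\sinh v\cosh v$,

$$0<\phi'(z)\le \frac{gv}{\cosh^2v}\le g\tanh v\le\phi(z).$$

In particular, $\log\phi$ is 1-Lipschitz. Let $z_t=W_\Delta x_t+b_\Delta$. Its $d$-th coordinate stays in a fixed interval of length $2s_\Delta X$. Let $m_d>0$ and $M_d\le\Delta_{\max}$ be the minimum and maximum of $\phi$ on that interval. Then $M_d\le e^{2s_\Delta X}m_d$, and $\phi$ is $M_d$-Lipschitz there. Put $\rho_d=e^{-\lambda_{\min}m_d}$. The inequality $1/(1-e^{-s})\le1+1/s$, valid for $s>0$, gives

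$$\frac{M_d}{1-\rho_d}\le M_d+\frac{M_d}{\lambda_{\min}m_d}\le q.$$

**Sizes of the rows.** Fix admissible $x\ne x'$ and put $u_t=x_tB_t^\top$, so that $[u]\le s_B(X+\varepsilon)^2$. Let $\sigma_d$ and $\mu_d$ be the $\varepsilon$-coefficients of $[z^{(d)}]$ and $[u^{(d)}]$, where $u^{(d)}$ is the $d$-th row. Summing squares over channels and time shows that the vectors $\sigma,\mu\in\mathbb R^D$ satisfy $|\sigma|\le s_\Delta$ and $|\mu|\le2s_BX$.

Row $d$ of (1) has a transition of size at most $\rho_d+\lambda_{\max}M_d\sigma_d\varepsilon$, and its write is $\Delta^{(d)}u^{(d)}$. Lemma 2 and (4) give

$$[h^{(d)}]\le\frac{M_d(1+\sigma_d\varepsilon)(s_BX^2+\mu_d\varepsilon)}{1-\rho_d-\lambda_{\max}M_d\sigma_d\varepsilon}\le qs_BX^2+q\big(\mu_d+s_BX^2(1+\lambda_{\max}q)\sigma_d\big)\varepsilon.$$

Taking the Euclidean norm over $d$ in each coefficient,

$$[h]\le\sqrt D\,qs_BX^2+qs_BX\big(2+s_\Delta X(1+\lambda_{\max}q)\big)\varepsilon.$$

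The constant coefficient is the claimed state bound. The claimed Lipschitz constant is $s_{\rm out}L_{\rm SiLU}$ times the resulting bound on the $\varepsilon$-coefficient in $[y]\le s_C(X+\varepsilon)[h]$. $\square$
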